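\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\m{\mathbf{m}}
\newcommand\dd{\mathbf{d}}
\newcommand\ts{\mathbf{t}_\sigma}
\newcommand\ch{\mathcal{H}}
\newcommand\lea{<^{+}}
\newcommand\gea{>^{+}}
\newcommand\lel{<^{\log}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Image}{Image}

\title{A One-Vector Proof of the Quantum Outlier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein's quantum outlier theorem says that, relative to a computable $n$ qubit mixed state, an elementary projector of rank $2^m$ has a state of randomness deficiency at least $3m-2n$ in its image, up to the projector's mutual information with the halting sequence and a logarithmic term. We give a short proof from Chebyshev's inequality and the coding theorem. The test is built from a single vector of signs, so neither stochasticity nor a covering procedure is needed. The proof also raises $3m-2n$ to $m$, which is optimal to logarithmic precision.
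\end{abstract}

\section{Introduction}

Randomness deficiency measures how strongly effective tests reject a piece of data as a sample from a given source. Outliers are the data with high deficiency. G\'acs \cite{Gacs01} carried this notion over to quantum states. For a computable density matrix $\sigma$ with universal test $\ts$, the deficiency of a pure state $\ket{\phi}$ is
$$\dd(\ket{\phi}|\sigma)=\log\bra{\phi}\ts\ket{\phi}.$$
Classically, a large finite set contains an outlier unless it shares much information with the halting sequence $\ch$ \cite{Epstein21}. Epstein \cite{Epstein23} proved the quantum counterpart. Relativized to an $n$ qubit state $\sigma$, every elementary projector $P$ of rank $2^m$ satisfies
\begin{equation}\label{eq:old}
3m-2n\lel\max_{\ket{\phi}\in\Image(P)}\dd(\ket{\phi}|\sigma)+\I(P;\ch).
\end{equation}

His proof, the only earlier one we know, has two layers. It first imports the stochasticity lemma of \cite{Levin16,Epstein21}, which makes $P$ a typical element of a distribution whose complexity is at most about $\I(P;\ch)$. It then covers most of that distribution with rank one tests, in at least $2^{n-m+2}$ rounds, and uses typicality to show that $P$ has been covered.

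In this paper we remove both layers. A random vector of signs has a large projection onto any given subspace of dimension $r$, except with probability at most $8/r$. This is small enough that one vector serves nearly all projectors of large rank at once, when they are weighted by algorithmic probability. The exceptions have so little weight that $\ch$ compresses them. The argument gives \eqref{eq:old} with $m$ on the left.

The tools have earlier sources. The mean and variance computation is that of Hutchinson's trace estimator \cite{Hutchinson89}. Approximating a semimeasure from the leading bits of its total mass is the standard use of Chaitin's $\Omega$ \cite{Chaitin75}. It also lies behind the stochasticity lemma and related bounds; see \cite[Section 4.6]{VS17} and \cite{Vovk26}. The closest argument is the classical one in \cite[Lemma 1 and Theorem 7]{Epstein22}, which cuts a semimeasure on sets into blocks of mass $2^{-k}$ and finds a test for each block by the probabilistic method. Our last step, projecting the test vector into the image of $P$, is taken from \cite{Epstein23}.

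\section{Conventions}

Logarithms are binary. We write $a\lea b$, or $b\gea a$, for $a<b+O(1)$, and $a\lel b$ for $a<b+O(\log(|b|+2))$. A matrix is \emph{elementary} if its entries have rational real and imaginary parts, and we identify it with the string that encodes it. Projectors are orthogonal, so $Q=Q^*=Q^2$, and the rank of $Q$ is $\Tr Q$.

As in \cite{Epstein23}, $\sigma$ is a computable density matrix on $\mathbb{C}^{2^n}$, and everything is relativized to it. Thus all algorithms, including the universal machine, are given $n$ and a program for $\sigma$. No implied constant depends on $\sigma$, $n$, $m$, $P$, or the parameter $k$ below.

Prefix complexity is denoted by $\K$, and $\I(x;\ch)=\K(x)-\K(x|\ch)\gea0$. A \emph{semimeasure} is a nonnegative function on strings with sum at most $1$. The function $\m(x)=2^{-\K(x)}$ is a lower computable semimeasure: it is the limit of a computable nondecreasing sequence $\m_1,\m_2,\dots$ of rational functions with finite support. For a set $S$, let $\m(S)=\sum_{x\in S}\m(x)$. We use the coding theorem \cite{LV08} in the following form. If semimeasures $\nu_1,\nu_2,\dots$ are lower computable by one fixed algorithm from the index and an oracle $A$, then
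\begin{equation}\label{eq:coding}
\K(x|A)\lea-\log\nu_k(x)+2\log k.
\end{equation}
This is the usual statement, applied to the semimeasure $\sum_k\nu_k/(2k^2)$.

A \emph{$\sigma$-test} is a lower computable positive semidefinite matrix $T$ with $\Tr\sigma T\leq1$. Its complexity $\K(T)$ is the least complexity of a program that lower computes it. The universal $\sigma$-test $\ts$ \cite{Gacs01,Epstein23} has the defining property that
\begin{equation}\label{eq:univ}
\ts\geq2^{-\K(T)-O(1)}\,T
\end{equation}
in the semidefinite order, for every $\sigma$-test $T$. We need this only for elementary $T$.

\begin{dff}[Quantum Randomness Deficiency]
The deficiency of a unit vector $\ket{\phi}$ with respect to $\sigma$ is $\dd(\ket{\phi}|\sigma)=\log\bra{\phi}\ts\ket{\phi}$.
\end{dff}

The identity matrix is a $\sigma$-test, so $\dd(\ket{\phi}|\sigma)\gea0$. Maxima over $\Image(P)$ range over unit vectors.

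\section{Results}

\begin{thr}\label{thr}
Relativized to a computable $n$ qubit mixed state $\sigma$, every elementary projector $P$ of rank $2^m$ satisfies
$$m\lel\max_{\ket{\phi}\in\Image(P)}\dd(\ket{\phi}|\sigma)+\I(P;\ch).$$
Since $m\leq n$ gives $3m-2n\leq m$, inequality \eqref{eq:old} follows.
\end{thr}

\begin{proof}
Let $k\geq1$ be an integer, to be chosen in Step 3. A \emph{sign vector} is an unnormalized vector $\ket{s}\in\{-1,1\}^{2^n}$. The projectors that it \emph{misses} form the decidable set
$$M_s=\left\{\text{elementary projectors $Q$ on $\mathbb{C}^{2^n}$}\;:\;\Tr Q\geq2^k\text{ and }\bra{s}Q\ket{s}<\tfrac12\Tr Q\right\}.$$

\smallskip\noindent\emph{Step 1. A random sign vector rarely misses.}
For Hermitian $A$,
$$\bra{s}A\ket{s}=\Tr A+2\sum_{a<b}s_as_b\operatorname{Re}A_{ab}.$$
When $s$ is uniformly random, the products $s_as_b$ with $a<b$ are uncorrelated, with mean $0$ and variance $1$. So $\bra{s}A\ket{s}$ has mean $\Tr A$ and variance at most $4\sum_{a<b}|A_{ab}|^2\leq2\Tr A^2$. For a projector $Q$ of rank $r\geq 2^k$, Chebyshev's inequality gives
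\begin{equation}\label{eq:cheb}
\Pr(Q\in M_s)\leq\frac{2r}{(r/2)^2}\leq8\cdot2^{-k}.
\end{equation}

\smallskip\noindent\emph{Step 2. One simple sign vector misses little.}
Let $\Omega=\sum_x\m(x)$, and let $j$ be the largest integer with $j2^{-k}<\Omega$, so that $0\leq j<2^k$. Given $(k,j)$, find the first approximation $\mu=\m_t$ whose total mass exceeds $j2^{-k}$. Then $\m-\mu$ is nonnegative and has total mass at most $2^{-k}$. By Step 1,
$$\E\left[\bra{s}\sigma\ket{s}+2^k\mu(M_s)\right]\leq1+8.$$
The quantity in brackets is a computable real. Evaluate it for all sign vectors with increasing precision, until it is seen to be below $10$ for one of them. From now on $s$ denotes this vector. It is computed from $(k,j)$, and
\begin{equation}\label{eq:good}
\bra{s}\sigma\ket{s}<10,\qquad\m(M_s)\leq\mu(M_s)+2^{-k}<11\cdot2^{-k}.
\end{equation}

\smallskip\noindent\emph{Step 3. For suitable $k$, it does not miss $P$.}
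Whether a given rational is less than $\Omega$ is a halting question. So $j$, and with it $s$, can be computed from $k$ and $\ch$. By \eqref{eq:good}, the restriction of $2^k\m/11$ to $M_s$ is a semimeasure, and it is lower computable from $k$ and $\ch$. By \eqref{eq:coding}, there is a constant $c$ such that
\begin{equation}\label{eq:exotic}
\I(Q;\ch)\geq k-2\log k-c\qquad\text{for all }Q\in M_s.
\end{equation}
Put $h=\max\{\I(P;\ch),2\}$ and take the least $k$ with $k-2\log k-c>h$. Then $k\leq h+O(\log h)$ and $P\notin M_s$.

\smallskip\noindent\emph{Step 4. Its projection is an outlier.}
Let $D$ be the maximum in the theorem. We claim that $m\lea D+k+2\log k$. If $m<k$, this holds because $D\gea0$. Otherwise $P\notin M_s$ means that $\bra{s}P\ket{s}\geq2^{m-1}$. The unit vector $\ket{\phi}=P\ket{s}/\sqrt{\bra{s}P\ket{s}}$ lies in $\Image(P)$, and $|\braket{\phi|s}|^2=\bra{s}P\ket{s}$. By \eqref{eq:good}, $T=\ket{s}\!\bra{s}/10$ is a $\sigma$-test. It is computed from $k$ and the $k$ bit number $j$, so $\K(T)\lea k+2\log k$. Now \eqref{eq:univ} proves the claim:
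$$D\gea\log\bra{\phi}T\ket{\phi}-\K(T)\gea m-k-2\log k.$$
Hence $m\leq D+\I(P;\ch)+O(\log h)$. As $h\lea D+\I(P;\ch)$, the theorem follows.
\end{proof}

\subsection{Computable Projections}

The same vector also yields the extension to computable projectors in \cite[Corollary 1]{Epstein23}, with the stronger bound. Following that paper, a program \emph{computes} $P$ if it lists elementary projectors $P_1,P_2,\dots$ of the same rank as $P$, with every entry of $P-P_i$ at most $2^{-i}$ in absolute value. Here $\I(P;\ch)$ denotes the minimum of $\I(p;\ch)$ over such programs $p$.

\begin{cor}
Relativized to a computable $n$ qubit mixed state $\sigma$, every computable projector $P$ of rank $2^m$ satisfies $m\lel\max_{\ket{\phi}\in\Image(P)}\dd(\ket{\phi}|\sigma)+\I(P;\ch)$.
\end{cor}

\begin{proof}
Keep Steps 1 and 2. Let $f(x)$ be output number $2n+2$ of the program $x$, when it exists. The semimeasure $y\mapsto\m(f^{-1}(y))$ is lower computable, so it is $O(\m(y))$ by the coding theorem. Thus $f^{-1}(M_s)$ has $\m$-mass $O(2^{-k})$, and it is enumerable from $k$ and $\ch$. As in Step 3, its members satisfy the bound \eqref{eq:exotic}, with a larger constant $c$.

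Let $p$ attain $\I(P;\ch)$, and choose $k$ as in Step 3 with this constant. Then $f(p)\notin M_s$. So either $m<k$, or
$$\bra{s}P\ket{s}\geq\bra{s}f(p)\ket{s}-2^{2n}\cdot2^{-2n-2}\geq2^{m-1}-\tfrac14\geq2^{m-2}.$$
Step 4 now applies with $2^{m-2}$ in place of $2^{m-1}$.
\end{proof}

\section{Discussion}

The left side of Theorem \ref{thr} is optimal to logarithmic precision for all $m\leq n$. Let $P$ project onto the first $2^m$ basis vectors, and let $\sigma=2^{-m}P$. Then $P$ is computable from $\sigma$, so $\I(P;\ch)=O(1)$. Every unit vector $\ket{\phi}\in\Image(P)$ has
$$\bra{\phi}\ts\ket{\phi}\leq\Tr P\ts=2^m\Tr\sigma\ts\leq2^m,$$
so the right side of the theorem is at most $m+O(1)$.

The gap of $2(n-m)$ between \eqref{eq:old} and Theorem \ref{thr} has two causes. The tests in \cite{Epstein23} have trace of order $2^m$, whereas ours has trace of order $2^n$. Naming one of the covering rounds costs another $n-m$ bits, and the estimate \eqref{eq:cheb} makes those rounds unnecessary. For a coding projector of rank $2^{Rn}$, as in Schumacher compression at rate $R$, the left side of \eqref{eq:old} is positive only when $R>2/3$. The left side of Theorem \ref{thr} is $Rn$ at every rate.

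\end{document}
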